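# A SHORT PROOF OF CONVERGENCE FOR INEXACT PROXIMAL POINT ALGORITHMS WITH HYPOMONOTONE INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Iusem, Pennanen, and Svaiter for two proximal point algorithms with constant relative errors in Hilbert space. The inverse of the operator is assumed to be maximal ρ-hypomonotone in a product set that contains uniform neighborhoods of the origin and of a nonempty set of zeroes, and the regularization parameters have infimum greater than 2ρ. The theorem states that, from any point close enough to those zeroes, the iterates exist and converge weakly to one of them. The proof uses no maximal extension, Yosida regularization, or surjectivity theorem, and it treats both error criteria with one estimate. It also shows that the convexity and closedness hypotheses of the original statement can be dropped.

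**Key words.** proximal point algorithms, relative errors, hybrid proximal-extragradient algorithms, hypomonotone operators, Fejér monotonicity

**AMS subject classifications.** 90C25, 90C30, 47H05

## 1. Introduction.

Let $H$ be a real Hilbert space and $T:H\to\mathcal P(H)$ a point-to-set operator. The problem considered here is to compute an element of $S^*=\{x\in H:0\in T(x)\}$.

The proximal point algorithm [11], [16] approaches this problem through the inclusions

$$x^n\in x^{n+1}+\gamma_nT(x^{n+1}),\tag{1}$$

where the parameters $\gamma_n>0$ are bounded away from zero. For maximal monotone $T$, each inclusion is solvable by Minty's theorem [13]. Rockafellar [16] proved that $\{x^n\}$ then converges weakly to a zero if one exists, even in the presence of summable errors. Solodov and Svaiter [19], [20] replaced summability by a fixed relative tolerance, adding an explicit correction after each approximate solution of (1).

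Pennanen [15] obtained local convergence of (1) when monotonicity is required only of $T^{-1}+\rho I$, for some $\rho>0$, and only near a component of the solution set. Iusem, Pennanen, and Svaiter [8] combined this setting with relative errors, as follows. Fix $U,V\subset H$, $\sigma\in[0,1)$, and $\{\gamma_n\}$ with $\hat\gamma=\inf_n\gamma_n>2\rho$, and put $r=2\rho/\hat\gamma\in(0,1)$. At step $n$, one selects $(y^n,v^n)\in U\times V$ and $e^n\in H$ with

$$v^n\in T(y^n),\qquad e^n=\gamma_nv^n+y^n-x^n.\tag{2}$$

Algorithm 1 accepts this choice if

$$\|e^n\|\le\sigma\left(\frac{\hat\gamma}{2}-\rho\right)\|v^n\|,\tag{3}$$

and Algorithm 2 accepts it if

$$\|e^n\|\le\nu\|y^n-x^n\|,\qquad \nu=\frac{\sqrt{\sigma+(1-\sigma)r^2}-r}{1+r}.\tag{4}$$

Both algorithms then set

$$x^{n+1}=x^n-\gamma_nv^n.\tag{5}$$

Suppose that $T^{-1}$ is maximal ρ-hypomonotone in $V\times U$ (Definition 1), that $V$ contains a ball around $0$, and that $U$ contains a uniform neighborhood of the nonempty set $S^*\cap U$. Suppose also that $U$ is convex and $S^*\cap U$ is closed. The main result of [8], its Theorem 1, says that if $x^0$ is close enough to $S^*\cap U$, then both algorithms are well defined and converge weakly to a point of that set.

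The subject has since developed in several directions. Relaxed iterations for families of operators are studied in [3], and Banach spaces in [6]. When $T^{-1}$ is globally maximal ρ-hypomonotone, Bauschke, Moursi, and Wang [2] show, using Minty's theorem, that the resolvent with parameter $\gamma>2\rho$ is an everywhere defined averaged mapping. Kohlenbach [10] uses this to obtain simple convergence proofs for the exact method. The analyses in [5] and [1] compare points of the graph only with zeroes, but they take solvability of the subproblems and a closedness property as hypotheses. In the local theorem of [8], both properties have to be proved.

The proof in [8] extends the localized operator by Zorn's lemma, passes to the Yosida regularization of the extension, applies Minty's theorem, and transfers the resulting point and estimates back to $T$. It then analyzes (3) and (4) separately. Weak cluster points are located by proving that the sum of $S^*\cap U$ and a ball is weakly closed.

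We work with the localized graph itself, and the proof has three steps.

- The set $S^*\cap U$ is an intersection of half-spaces determined by this graph (Proposition 1). This makes the convexity and closedness hypotheses unnecessary, and it identifies the weak cluster points at once.
- An exact proximal step is the limit of a Cauchy sequence of maximizers of concave quadratics (Lemmas 1 and 2).
- Both error criteria bound $\|e^n\|$ by a fraction of $\|x^n-y^n\|+\|e^n\|$, so one Fejér estimate covers both algorithms (Lemma 3).

Beyond completeness of $H$, we use only the existence of projections onto nonempty closed convex sets and of weakly convergent subsequences of bounded sequences. The resulting Theorem 1 contains Theorem 1 of [8]. We do not revisit the convergence rates or the multiplier methods of that paper.

Several ingredients come from earlier work. The statement of Lemma 1 is classical: up to a linear change of variables, it is the one-point extension theorem for monotone sets [13], [4], a counterpart of Kirszbraun's theorem [9]. Its averaging identity is the usual one in that subject; see [7] for a recent account, which proceeds through finite families and compactness. Surjectivity proofs by convex minimization appear in [18], and our limiting argument imitates the standard proof of the projection theorem. The use of a quadratic form and of a polar set follows [17] and [12]. The half-spaces of Proposition 1 occur in [5] as sets containing the solutions, and connectedness of the zero set already plays a role in [15]. The localization in Lemma 2 and the expansion of squares in Lemma 3 follow [8], and the final uniqueness argument is Opial's [14].

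## 2. Hypomonotone operators.

Operators are identified with their graphs. We write $B(x,\delta)$ for the closed ball with center $x$ and radius $\delta$, and $d(x,C)$ for the distance from $x$ to a set $C$. The following definition is the one used in [8].

DEFINITION 1. *Let $\rho>0$ and $A,W\subset H\times H$.*

(a) *$A$ is ρ-hypomonotone if $\langle a-a',b-b'\rangle\ge-\rho\|a-a'\|^2$ for all $(a,b),(a',b')\in A$.*

(b) *$A$ is maximal ρ-hypomonotone in $W$ if $A\cap W$ is ρ-hypomonotone and every ρ-hypomonotone $A'\supset A\cap W$ satisfies $A'\cap W=A\cap W$.*

Put $S=S^*\cap U$. Our assumptions are the following.

- **(A1)** $T^{-1}$ is maximal ρ-hypomonotone in $V\times U$.
- **(A2)** $B(0,\beta)\subset V$ for some $\beta>0$.
- **(A3)** $S\ne\emptyset$, and $S+B(0,\delta)\subset U$ for some $\delta>0$.

Define a quadratic form on $H\times H$ by

$$q(y,v)=\langle y,v\rangle+\rho\|v\|^2,\tag{6}$$

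and let

$$G=T\cap(U\times V),\qquad G^\circ=\{h\in H\times H:\ q(h-g)\ge0\ \text{ for all } g\in G\}.\tag{7}$$

In this notation, ρ-hypomonotonicity of $T^{-1}\cap(V\times U)$ means that $G\subset G^\circ$.

PROPOSITION 1. *Under* (A1)–(A3),

(i) *$G^\circ\cap(U\times V)=G$;*

(ii) *$S=\{z\in H:(z,0)\in G^\circ\}$, and this set is closed and convex.*

*Proof.* (i) We know that $G\subset G^\circ\cap(U\times V)$. If $h\in G^\circ\cap(U\times V)$, then $(G\cup\{h\})^{-1}$ is ρ-hypomonotone, so $h\in G$ by (A1).

(ii) The set

$$Z=\{z:(z,0)\in G^\circ\}=\bigcap_{(y,w)\in G}\{z:\langle z-y,w\rangle\le\rho\|w\|^2\}$$

is closed and convex. Since $0\in V$, item (i) gives $Z\cap U=S$. By (A3), every point of $Z$ within distance $\delta$ of a point of $S$ lies in $U$, and hence in $S$. Now join any $z\in Z$ to a point of $S$ by a segment, which lies in $Z$, and divide the segment into finitely many pieces of length at most $\delta$. Starting from the end in $S$, each division point belongs to $S$ in turn. Hence $z\in S$. □

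## 3. Existence results.

A pair with $e^n=0$ satisfies both (3) and (4), so it suffices to solve the exact subproblem. We first solve it in $G^\circ$, and then check that the solution lies in $U\times V$.

LEMMA 1. *Let $G\subset H\times H$ be any nonempty set with $q(g-g')\ge0$ for all $g,g'\in G$. For every $x\in H$ and $\gamma>\rho$ there exists $\bar v\in H$ such that $q\big((x-\gamma\bar v,\bar v)-g\big)\ge0$ for all $g\in G$.*

*Proof.* Let $\mathcal F$ be the set of finite convex combinations of the functions

$$v\mapsto q\big((x-\gamma v,v)-g\big),\qquad g\in G.$$

We shall find a point at which all members of $\mathcal F$ are nonnegative. Put $c=\gamma-\rho>0$. By (6), each $f\in\mathcal F$ is $-c\|v\|^2$ plus a continuous affine function of $v$. Completing the square, we can write

$$f(v)=m_f-c\|v-v_f\|^2,\qquad m_f=\max f.$$

We claim that $m_f\ge0$. Suppose that $f$ is formed from the points $g_i=(z_i,w_i)\in G$ with weights $\lambda_i$. Put $w=\sum_i\lambda_iw_i$ and $h_i=(x-\gamma w,w)-g_i$. Since $q$ is a quadratic form,

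$$f(w)=\sum_i\lambda_iq(h_i)=q\Big(\sum_i\lambda_ih_i\Big)+\frac12\sum_{i,j}\lambda_i\lambda_j\,q(h_i-h_j).\tag{8}$$

The first term on the right vanishes, because the second component of $\sum_i\lambda_ih_i$ is zero. The remaining terms are nonnegative, because $h_i-h_j=g_j-g_i$. This proves the claim, and so $m=\inf_{f\in\mathcal F}m_f\ge0$.

For $f,\varphi\in\mathcal F$ and $t\in(0,1)$, the function $(1-t)f+t\varphi$ belongs to $\mathcal F$ and attains its maximum at $(1-t)v_f+tv_\varphi$. This maximum is at least $m$, that is,

$$(1-t)m_f+t\,m_\varphi-c\,t(1-t)\|v_f-v_\varphi\|^2\ge m.\tag{9}$$

Choose $f_k\in\mathcal F$ with $m_{f_k}\to m$. By (9) with $f=f_k$, $\varphi=f_l$, and $t=1/2$, the sequence $\{v_{f_k}\}$ is Cauchy. Let $\bar v$ be its limit. Now fix any $\varphi\in\mathcal F$, take $f=f_k$ in (9), and let $k\to\infty$. After subtracting $(1-t)m$ and dividing by $t$, we obtain

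$$m_\varphi-c(1-t)\|\bar v-v_\varphi\|^2\ge m.$$

Letting $t\downarrow0$ gives $\varphi(\bar v)\ge m\ge0$. □

LEMMA 2. *Assume* (A1)–(A3). *If $\gamma>2\rho$ and $d(x,S)\le\min\{\delta,\beta(\gamma-\rho)\}$, then there exists $(y,v)\in G$ with $y+\gamma v=x$.*

*Proof.* Let $p$ be the projection of $x$ onto $S$, which exists by Proposition 1(ii). Then $(p,0)\in G$, and Lemma 1 provides $(y,v)\in G^\circ$ with $y+\gamma v=x$. In particular, $\langle y-p,v\rangle\ge-\rho\|v\|^2$. Since $x-p=(y-p)+\gamma v$, it follows that

$$\langle x-p,v\rangle\ge(\gamma-\rho)\|v\|^2,\qquad \|x-p\|^2\ge\|y-p\|^2+\gamma(\gamma-2\rho)\|v\|^2.$$

The first inequality gives $\|v\|\le\|x-p\|/(\gamma-\rho)\le\beta$, and the second gives $\|y-p\|\le\|x-p\|\le\delta$. Thus $(y,v)\in U\times V$ by (A2) and (A3), and $(y,v)\in G$ by Proposition 1(i). □

## 4. Convergence analysis.

We measure the size of a step by

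$$s_n=\|x^n-y^n\|+\|e^n\|.$$

By (2), $\gamma_nv^n=(x^n-y^n)+e^n$, so that

$$\gamma_n\|v^n\|\le s_n.\tag{10}$$

LEMMA 3. *Assume* (A1)–(A3), *$\sigma\in[0,1)$, and $\hat\gamma>2\rho$. For each of the two algorithms there is a constant $\kappa>0$, depending only on $\sigma$ and $r$, such that every step satisfies*

$$\|x^{n+1}-p\|^2\le\|x^n-p\|^2-\kappa s_n^2\qquad\text{for all }p\in S.\tag{11}$$

*Proof.* Both error criteria imply

$$\|e^n\|\le\theta s_n\quad\text{with}\quad 2\theta<1-r.\tag{12}$$

For (3), this holds with $\theta=\sigma(1-r)/2$, by (10). For (4), it holds with $\theta=\nu/(1+\nu)$. Indeed, the radicand in (4) lies in $[r^2,1)$, so $0\le(1+r)\nu<1-r$, and the last inequality is equivalent to $2\nu/(1+\nu)<1-r$.

Take $p\in S$. Since $(y^n,v^n)$ and $(p,0)$ belong to $G$, we get from (10)

$$2\gamma_n\langle y^n-p,v^n\rangle\ge-2\rho\gamma_n\|v^n\|^2\ge-rs_n^2.$$

By (2) and (5), $x^{n+1}=y^n-e^n$. Expanding both squares around $y^n$ and then using (12), we obtain

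$$\begin{aligned}
\|x^n-p\|^2-\|x^{n+1}-p\|^2&=\|x^n-y^n\|^2-\|e^n\|^2+2\gamma_n\langle y^n-p,v^n\rangle\\
&\ge s_n\big(s_n-2\|e^n\|\big)-rs_n^2\\
&\ge(1-r-2\theta)s_n^2.
\end{aligned}$$

Thus (11) holds with $\kappa=1-r-2\theta$. □

We can now prove the convergence theorem.

THEOREM 1. *Let $T:H\to\mathcal P(H)$ satisfy* (A1)–(A3), *let $\sigma\in[0,1)$, and let $\hat\gamma=\inf_n\gamma_n>2\rho$. Put $\varepsilon=\min\{\delta,\beta(\hat\gamma-\rho)\}$ and suppose that $d(x^0,S)\le\varepsilon$. Then the following statements hold for each of Algorithms 1 and 2.*

(a) *For every $n$, however the preceding steps were chosen, there exist $(y^n,v^n)\in U\times V$, $e^n$, and $x^{n+1}$ satisfying* (2), (5), *and the error criterion of the algorithm. Every such choice satisfies $d(x^{n+1},S)\le d(x^n,S)\le\varepsilon$.*

(b) *Every sequence $\{x^n\}$ generated in this way converges weakly to a point of $S=S^*\cap U$.*

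*Proof.* (a) If $d(x^n,S)\le\varepsilon$, then Lemma 2, with $x=x^n$ and $\gamma=\gamma_n$, provides a step with $e^n=0$. For any step, taking the infimum over $p\in S$ in (11) gives $d(x^{n+1},S)\le d(x^n,S)$. The statement follows by induction.

(b) By (11), $\{\|x^n-p\|\}$ converges for each $p\in S$, and $s_n\to0$. Hence $\{x^n\}$ is bounded, $x^n-y^n\to0$, and, by (10), $v^n\to0$.

Let $z$ be the weak limit of a subsequence of $\{x^n\}$. Along this subsequence, $y^n$ converges weakly to $z$ while $v^n$ converges strongly to $0$. Therefore, for each $(y,w)\in G$,

$$0\le\langle y^n-y,v^n-w\rangle+\rho\|v^n-w\|^2\ \longrightarrow\ q\big((z,0)-(y,w)\big).$$

Thus $(z,0)\in G^\circ$, and $z\in S$ by Proposition 1(ii).

If $z$ and $z'$ are two such limits, then both lie in $S$, so the whole sequence

$$2\langle x^n,z'-z\rangle=\|x^n-z\|^2-\|x^n-z'\|^2+\|z'\|^2-\|z\|^2$$

converges. Computing its limit along the two subsequences gives $\langle z,z'-z\rangle=\langle z',z'-z\rangle$, that is, $z=z'$. The bounded sequence $\{x^n\}$ therefore has exactly one weak cluster point, and it converges weakly to that point. □

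*Remark 1.* Theorem 1 of [8] assumes (A1)–(A3) together with convexity of $U$ and closedness of $S$, and it uses the radius $\varepsilon_0=\min\{\delta,\beta\hat\gamma/2\}$. Since $\hat\gamma-\rho>\hat\gamma/2$, we have $\varepsilon_0\le\varepsilon$. By item (a), $d(x^0,S)\le\varepsilon_0$ implies $d(x^n,S)\le\varepsilon_0$ for all $n$. Every assertion of that theorem thus follows from Theorem 1.

*Remark 2.* The step constructed in (a) has $e^n=0$. Theorem 1 therefore remains true if the errors are also required to lie in a given subspace of $H$. This is the form used for multiplier methods in [8, Corollary 3].

The global version is an immediate consequence.

COROLLARY 1. *Suppose that $T^{-1}$ is maximal ρ-hypomonotone in $H\times H$, that $S^*\ne\emptyset$, that $\sigma\in[0,1)$, and that $\hat\gamma>2\rho$. Then, for every $x^0\in H$, Algorithms 1 and 2 with $U=V=H$ are well defined, and every sequence they generate converges weakly to a zero of $T$.*

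*Proof.* Assumptions (A2) and (A3) hold for all $\beta,\delta>0$. Choose them so large that $\varepsilon\ge d(x^0,S^*)$, and apply Theorem 1. □
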